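# Daubechies Wavelets for SPD and Hadamard-Manifold-Valued Time Series Using Riemannian Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian multi-resolution analysis (RMRA) is an intrinsic Haar transform for sequences of symmetric positive-definite (SPD) operators. Grohs and Wallner argued that intrinsic analogues of general wavelets cannot be expected to have perfect reconstruction. We construct such an analogue for every finite two-channel biorthogonal wavelet filter bank, on every Hadamard manifold. It is explicit, local, non-redundant, invertible for all data, and equivariant under isometries.

For orthonormal filter banks with a Hölder continuous scaling function, we prove counterparts of the basic wavelet theorems. The decay of the details characterizes the Hölder classes of curves, for non-integer exponents below both the number of vanishing moments and the regularity of the scaling function. For arbitrary sequences in a ball of sufficiently small radius $r$, Parseval's identity for distances holds up to a factor $1+O(r^2)$. Keeping the largest details is optimal up to the same factor among equally sparse sequences in that ball. These two bounds are uniform in the number of frames and the size of the SPD matrices, and they also hold for RMRA. The order $r^2$ in the Parseval bound is sharp, and RMRA is not uniformly stable on SPD balls of radius greater than $\pi/2$.

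## 1 Introduction

A time-varying point cloud can be represented by a sequence of diffusion operators $W_t$, which are SPD matrices. Shnitzer, Wu and Talmon [1] analyze such a sequence by replacing each pair of consecutive frames with
$$S=W_1\#_{1/2}W_2,\qquad F=\operatorname{Log}_S W_1,$$
and repeating this step on the operators $S$. They interpret $S$ and $F$ as the low-pass and high-pass outputs of a wavelet transform. They leave the extension to more than two frames for future work.

With two frames, the underlying wavelet is Haar's. It has one vanishing moment, so even a steady drift appears in $F$. In a linear space, the remedy is the Daubechies family, which combines locality, orthonormality and arbitrarily high order.

On a curved space, it is not clear that these transforms have analogues. Filtering in a fixed chart destroys equivariance. Replacing each linear average by a Riemannian one destroys the cancellations behind perfect reconstruction. Grohs and Wallner [4] found a rank obstruction for the second approach and judged a general construction unlikely. They therefore restricted attention to low-pass filters that subsample or take midpoints.

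In this work, we show that every finite two-channel wavelet filter bank has an intrinsic analogue on every Hadamard manifold, including the SPD manifold. The starting point is the composition $W_1\#_pW_2$ of [1]. Two such compositions with different real parameters form an invertible map on pairs of frames. We prove that these maps, together with delays and one RMRA step, generate every filter bank. A further invertible step removes the effect of curvature on the vanishing moments.

The results are as follows.

1. The transform has perfect reconstruction for all data and retains the order of the filter bank (Theorem 1). On a common eigenvector, it computes exactly the linear wavelet transform of the log-eigenvalues (Corollary 1).
2. For data in a ball of small radius $r$, it preserves $\ell^2$ distances up to a factor $1+O(r^2)$ (Theorem 2). On the same balls, thresholding gives nearly optimal sparse approximation (Theorem 3). No smoothness in time is assumed, and the constants do not depend on the depth or the matrix size.
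3. For continuous curves of any size, the decay of the details characterizes non-integer Hölder regularity below the order and the smoothness of the wavelet (Theorem 4).

Theorems 2–4 assume an orthonormal filter bank with a Hölder continuous scaling function. This includes every Daubechies filter bank of order at least two. Theorems 2 and 3 also cover RMRA itself.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 gives the construction, and Section 5 works out two examples. The theorems are proved in Section 6, with auxiliary estimates in Appendix A. Section 7 concludes.

## 2 Related work

### 2.1 Multiscale transforms for manifold-valued data

Ur Rahman et al. [2] developed transforms based on interpolating and midpoint-interpolating refinement. For interpolating transforms, Grohs and Wallner [3] characterized smoothness by the decay of the details. Chau and von Sachs [6] studied a midpoint-based transform for positive-definite matrices, and Cotronei et al. [7] treated interpolatory Hermite multiwavelets. Mattar and Sharon [8, 9] allow non-interpolating refinement in pyramid transforms, which store a detail at every point of the finer grid and are therefore redundant. See [10] for a survey.

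The stability theorems in [4, 5] bound the reconstruction error in the supremum norm by a sum over levels, under decay assumptions on the data. To our knowledge, neither an intrinsic non-redundant Daubechies transform nor a two-sided $\ell^2$ bound uniform in the depth has been obtained before.

Our result is consistent with the obstruction in [4, Section 2.4]. There, upscaling and downscaling are defined separately, and the details are extracted from the residual. Our transform is not built in that way.

### 2.2 Factorizations and analytic tools

The construction draws on the lattice factorization of orthonormal filter banks [12] and on factorization by the Euclidean algorithm [13]. Here each factor must also be an affine combination of two points. Repeated geodesic averaging and proximity inequalities were used for subdivision by Wallner and Dyn [11]. The invertibility of nonlinear prediction steps is a basic principle of lifting [14]. Our simultaneous control of a supremum norm and a Carleson measure is modeled on small-data arguments for parabolic equations [15, 16].

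## 3 Preliminaries

### 3.1 Hadamard manifolds and SPD matrices

Throughout, $M$ is a Hadamard manifold: a complete, simply connected Riemannian manifold of nonpositive curvature. Its distance is $d$. Each $\operatorname{Exp}_x$ is a diffeomorphism with inverse $\operatorname{Log}_x$, so
$$x\#_py=\operatorname{Exp}_x(p\operatorname{Log}_xy)$$
is defined for every real $p$.

A smooth map $\pi$ between Hadamard manifolds is *affine* if $\pi\circ\operatorname{Exp}_x=\operatorname{Exp}_{\pi(x)}\circ\, d\pi_x$ for all $x$. Isometries and geodesics $\mathbb R\to M$ are examples.

The main case is the manifold $\mathcal P_N$ of $N\times N$ SPD matrices with the affine-invariant metric [18]. There,
$$|A|_W=\|W^{-1/2}AW^{-1/2}\|_F,\qquad \operatorname{Exp}_WA=W^{1/2}\exp(W^{-1/2}AW^{-1/2})W^{1/2}.$$

### 3.2 Filter banks

For finitely supported real sequences $a,b$, write
$$(Lx)_k=\sum_na_nx_{2k+n},\qquad (Hx)_k=\sum_nb_nx_{2k+n},\qquad (\Delta x)_k=x_{k+1}-x_k.$$
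Let $z$ denote the unit shift. The map from the even and odd subsequences of $x$ to $(Lx,Hx)$ is the polyphase matrix
$$P(z)=\sum_jz^j\begin{pmatrix}a_{2j}&a_{2j+1}\\ b_{2j}&b_{2j+1}\end{pmatrix}.$$

**Definition 1.** The pair $(a,b)$ is a *filter bank of order* $m\ge1$ if $P$ is invertible over $\mathbb R[z,z^{-1}]$, $\sum a_n=1$, and $\sum n^ib_n=0$ for $0\le i<m$.

For $\rho>0$, it is *$\rho$-regular* if, in addition, $(\sqrt2L,\sqrt2H)$ is unitary and the compactly supported scaling function, defined by
$$\phi(t)=2\sum_na_n\phi(2t-n),\qquad \int\phi=1,$$
belongs to $C^\rho$ and has orthonormal integer translates.

We write the linear reconstruction formula as $x=ULx+VHx$. In the unitary case, $U=2L^*$ and $V=2H^*$. The Daubechies filter bank of order $m\ge2$ is $\rho_m$-regular, with $\rho_m\to\infty$ [17].

## 4 Riemannian Wavelet Analysis

### 4.1 Riemannian composition of several frames

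For real $p\ne q$, define the *gate*
$$G_{p,q}(x,y)=(x\#_py,\ x\#_qy).$$
Since $(x\#_py)\#_\tau(x\#_qy)=x\#_{p+\tau(q-p)}y$, its inverse is the gate with parameters $-p/(q-p)$ and $(1-p)/(q-p)$. In a vector space, the gates are exactly the invertible $2\times2$ matrices whose rows sum to one.

The delay $D=\operatorname{diag}(z,1)$ shifts the first of two sequences, so it also acts on $M$-valued sequences. Put $\mathbf 1=(1,1)^\top$.

**Proposition 1.** *Every $\widetilde P\in GL_2(\mathbb R[z,z^{-1}])$ with $\widetilde P(1)\mathbf 1=\mathbf 1$ is a finite product of gates and factors $D^{\pm1}$.*

*Proof.* By the Euclidean algorithm, $\widetilde P$ is a product of elementary matrices and a diagonal matrix with monomial entries. Let $E_c=\left(\begin{smallmatrix}1&c\\0&1\end{smallmatrix}\right)$. Since $D^kE_cD^{-k}=E_{cz^k}$, and the two coordinates can be swapped, $\widetilde P$ is a word in $D^{\pm1}$ and constant invertible matrices.

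Define the *state* at a letter by applying to $\mathbf 1$ the product of all letters to its right, evaluated at $z=1$. States are nonzero. Call a letter $D^{\pm1}$ *bad* if its state has a zero entry.

Upper unitriangular matrices commute, which gives
$$D=E_{-2}\,D\,E_1\,D^{-1}E_2\,D\,E_{-1}.$$
If the incoming state is $(0,c)$, the three delays on the right have states $(-c,c)$, $(c,c)$ and $(2c,c)$. None is bad. The inverse word treats $D^{-1}$, and the same identities with $E_c^\top$ in place of $E_c$ treat the state $(c,0)$. These substitutions leave all other states unchanged. Hence we may write
$$\widetilde P=C_nD^{\pm1}C_{n-1}\cdots D^{\pm1}C_0$$
with constant matrices $C_i$ and no bad letters.

Let $v_1,\dots,v_n$ be the states at the delays, read from the right, and put $v_0=v_{n+1}=\mathbf 1$. Then $C_iv_i=v_{i+1}$, so
$$\operatorname{diag}(v_{i+1})^{-1}C_i\operatorname{diag}(v_i)$$
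is a gate. Diagonal matrices commute with $D$, so replacing each $C_i$ by this gate preserves the product. ∎

For any filter bank, $P(1)\mathbf 1=(1,0)^\top$. Proposition 1 therefore applies to
$$\widetilde P=\begin{pmatrix}1&1\\1&-1\end{pmatrix}P.$$
Fix a factorization. Given $x\in M^{\mathbb Z}$, apply its gates and delays to the sequence of pairs $(x_{2k},x_{2k+1})$, and call the result $(u_k^+,u_k^-)$. One RMRA step then gives
$$S_k=u_k^+\#_{1/2}u_k^-,\qquad F_k^\circ=\operatorname{Log}_{S_k}u_k^+. \tag{1}$$
In a vector space, $u^\pm=Lx\pm Hx$, so $S=Lx$ and $F^\circ=Hx$.

### 4.2 Curvature correction

For samples of a smooth curve at spacing $h$, the linear detail is $O(h^m)$. This bound does not control the contribution of curvature to $F^\circ$. We predict that contribution from the coarse sequence and subtract it.

Let $s=(s_0,\dots,s_{m-1})\in M^m$. For a $T_{s_0}M$-valued polynomial $p$ of degree less than $m$, put $y(p)_n=\operatorname{Exp}_{s_0}p(n)$ and
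$$\Phi(p)=\big(\operatorname{Log}_{s_0}S_j(y(p))\big)_{0\le j<m},$$
$$\Psi(p)=\operatorname{Log}_{s_0}u_0^+(y(p))-\operatorname{Log}_{s_0}S_0(y(p)).$$
The linear map $\Lambda p=((Lp)_j)_{0\le j<m}$ is invertible, because $L$ preserves the degree of a polynomial.

Let $\sigma=(\operatorname{Log}_{s_0}s_j)_{0\le j<m}$. Starting from $p^0=0$, perform exactly $m$ steps of
$$p^{i+1}=p^i+\Lambda^{-1}\big(\sigma-\Phi(p^i)\big). \tag{2}$$
Set $\mathcal C(s)=\Psi(p^m)$, and define
$$F_k=F_k^\circ-\mathcal C(S_k,\dots,S_{k+m-1})\in T_{S_k}M. \tag{3}$$

### 4.3 Analysis of a sequence

**Algorithm 1 (Riemannian wavelet transform).**

*Input:* $T=2^J$ frames $x_0,\dots,x_{T-1}\in M$, extended periodically.

1. Set $S^{(0)}=x$.
2. For $\ell=1,\dots,J$, apply (1) and (3) to $S^{(\ell-1)}$ to obtain $S^{(\ell)}$ and $F^{(\ell)}$.

*Output:* one point $S^{(J)}$ and $T-1$ tangent vectors $F_k^{(\ell)}$, where $0\le k<T/2^\ell$.

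The algorithm uses $O(T)$ evaluations of $\operatorname{Exp}$ and $\operatorname{Log}$. For the Haar filters with the empty factorization, it is RMRA.

We compare two sequences, and their coefficients, by
$$\operatorname{dist}(x,x')^2=\sum_{t=0}^{T-1}d(x_t,x_t')^2,$$
$$\mathcal D(x,x')^2=T\,d\big(S^{(J)},S'^{(J)}\big)^2+\sum_{\ell=1}^J2^\ell\sum_k\big|F_k^{(\ell)}-\Pi F_k'^{(\ell)}\big|^2.$$
Here $\Pi$ is parallel transport along the geodesic between the two base points. For an orthonormal filter bank in Euclidean space, Parseval's identity says that $\mathcal D=\operatorname{dist}$.

## 5 Illustrative Examples

### 5.1 The four-tap Daubechies transform

Take
$$a=\tfrac18(1+\sqrt3,\ 3+\sqrt3,\ 3-\sqrt3,\ 1-\sqrt3),\qquad b=(a_3,-a_2,a_1,-a_0).$$
A factorization is given by
$$A_k=W_{2k}\#_{(3-\sqrt3)/2}W_{2k+1},\qquad B_k=W_{2k}\#_{-(1+\sqrt3)/2}W_{2k+1},$$
$$u_k^+=A_k\#_{(3-\sqrt3)/4}B_{k+1},\qquad u_k^-=A_k\#_{(1-\sqrt3)/4}B_{k+1}.$$
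Indeed, in a vector space $u^+$ and $u^-$ have the filters $\frac14(1,\sqrt3,3,-\sqrt3)=a+b$ and $\frac14(\sqrt3,3,-\sqrt3,1)=a-b$. The correction vanishes for $m\le2$, because its computation takes place on a single geodesic.

Consider a sequence indexed by $\mathbb Z$ with a common eigenvector whose eigenvalue is $e^{-ct}$. In RMRA, the ratio of its eigenvalues in $F^{(\ell)}$ and $S^{(\ell)}$ is $c\,2^{\ell-2}$. For the transform above, this ratio is zero at every level, by Corollary 1.

### 5.2 The effect of curvature on $\mathcal P_2$

Let $X=\operatorname{diag}(1,-1)$ and $Y=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The geodesic $e^{\tau X}$ has speed $\sqrt2$, and the constant field $Y$ is parallel along it. Differentiating the isometries $W\mapsto e^{\varepsilon Y/2}We^{\varepsilon Y/2}$ shows that $\cosh(\tau)Y$ is a Jacobi field. By translation, so is $\cosh(\tau-\tau_0)Y$.

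Fix $\eta>0$ and an integer $n\ge1$. Synthesize $x$ by RMRA from the identity matrix at the root. At a node $S=e^{\tau X}$, use the detail $F=\eta XS$ if $|\tau|<n\eta$, and $F=0$ otherwise. All frames lie within distance $\sqrt2\,n\eta$ of the identity.

Synthesize $x'$ from the root $e^{\varepsilon Y}$, using at each node the parallel transport of the detail of $x$. Only the root contributes to $\mathcal D$. To first order in $\varepsilon$, each nonzero detail multiplies the displacement by $\cosh\eta$. Therefore
$$\lim_{\varepsilon\to0}\frac{\operatorname{dist}(x,x')^2}{\mathcal D(x,x')^2}=\mathbb E\big[(\cosh\eta)^{2\min(\theta,J)}\big], \tag{4}$$
where $\theta$ is the exit time from $(-n,n)$ of a simple random walk started at $0$.

*Small radius.* For $n=J=1$, the ratio (4) is $1+\eta^2+O(\eta^4)$. The same holds for every orthonormal filter bank: two frames lie on a geodesic, where the transform reduces to $P(1)$, and this is the Haar matrix up to the sign of its second row. Thus the order $r^2$ in Theorem 2 cannot be improved.

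*Large radius.* The eigenfunction $j\mapsto\cos(\pi j/2n)$ of the killed walk gives $\mathbb P(\theta>J)\ge\cos(\pi/2n)^J$. Hence (4) is unbounded in $J$ whenever
$$\cosh^2\eta\,\cos(\pi/2n)>1.$$
This holds for large $n$ if $\sqrt2\,n\eta$ is fixed above $\pi/2$. So on a ball of radius greater than $\pi/2$, RMRA satisfies no bound $\operatorname{dist}\le C\,\mathcal D$ uniformly in $T$. The example embeds in $\mathcal P_N$ for every $N\ge2$.

## 6 Analysis

### 6.1 Perfect reconstruction and common components

**Theorem 1.** *For every filter bank of order $m$ and every Hadamard manifold $M$, the map $x\mapsto(S,F)$ defined by (1) and (3) has the following properties.*

1. *It is a bijection $M^{\mathbb Z}\to(TM)^{\mathbb Z}$ that turns a shift by two into a shift by one. There is an integer $w$, independent of $M$, such that $(S_k,F_k)$ is a smooth function of the $x_t$ with $|t-2k|\le w$. Likewise, $x_t$ is a smooth function of the $(S_k,F_k)$ with $|t-2k|\le w$.*
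2. *In Euclidean space, $(S,F)=(Lx,Hx)$. For every affine map $\pi$, we have $S(\pi x)=\pi S(x)$ and $F(\pi x)=d\pi\,F(x)$.*
3. *If $x_n=\gamma(nh)$ for a $C^m$ curve $\gamma$, then $|F_0|=O(h^m)$ as $h\to0$. The bound is uniform over curves that are bounded in $C^m$, in a fixed chart, near $0$.*

*Proof.* The correction depends only on $S$, so $(S,F)$ and $(S,F^\circ)$ determine each other. Step (1) has the inverse $u^\pm=\operatorname{Exp}_S(\pm F^\circ)$, and gates and delays are bijective. Each of these finitely many steps is smooth and local, as is its inverse. This proves part 1.

In Euclidean space, $\Psi(p)=(Hp)_0=0$, so $\mathcal C=0$. Every step consists of shifts, $\operatorname{Exp}$, $\operatorname{Log}$, and fixed linear combinations within one tangent space. All of these commute with affine maps. This proves part 2.

For part 3, put $s_j=S_j(x)$, so that $d(s_j,\gamma(0))=O(h)$. Let $p^*$ be the Taylor polynomial of degree $m-1$ at $0$ of $n\mapsto\operatorname{Log}_{s_0}\gamma(nh)$. Then $p^*=O(h)$, and $d(y(p^*)_n,x_n)=O(h^m)$ for the finitely many relevant $n$. Hence
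$$\Phi(p^*)=\sigma+O(h^m),\qquad \Psi(p^*)=F_0^\circ+O(h^m).$$

The differential of a gate at a constant pair is its matrix, so $d\Phi_0=\Lambda$. The map iterated in (2) therefore has Lipschitz constant $O(h)$ on a ball of radius $O(h)$. It moves $p^*$ by $O(h^m)$. By induction, the iterates stay in such a ball and
$$|p^{i+1}-p^*|\le Ch\,|p^i-p^*|+Ch^m.$$
Thus $p^m-p^*=O(h^m)$, and $\mathcal C(s)=F_0^\circ+O(h^m)$. ∎

On $\mathcal P_N$, the transform therefore commutes with congruences and with matrix inversion. Every choice of coefficients reconstructs to SPD matrices.

**Corollary 1.** *Suppose that $W_t\psi=\lambda_t\psi$ for all $t$, with $\psi\ne0$. Then $\psi$ is an eigenvector of every $S_k^{(\ell)}$ and $F_k^{(\ell)}$, with eigenvalues*
$$\lambda^{(S)}=\exp\big((L^\ell\log\lambda)_k\big),\qquad \lambda^{(F)}=\lambda^{(S)}\,(HL^{\ell-1}\log\lambda)_k.$$

*Proof.* The SPD matrices with eigenvector $\psi$ form a copy of $\mathbb R\times\mathcal P_{N-1}$. Its inclusion in $\mathcal P_N$ and its projection $W\mapsto\log\lambda$ are affine. Apply part 2 of Theorem 1 to both maps. ∎

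For the Haar filters and $\ell=1$, these formulas are Theorems 1 and 2 of [1].

### 6.2 A Parseval bound

**Theorem 2.** *Suppose that the filter bank is $\rho$-regular for some $\rho>0$, or that the transform is RMRA. For every $o\in M$ there are $r_0,C>0$ such that*
$$(1-Cr^2)\operatorname{dist}(x,x')^2\le\mathcal D(x,x')^2\le(1+Cr^2)\operatorname{dist}(x,x')^2$$
*for all $r\le r_0$, all $T=2^J$, and all $x,x'\in B(o,r)^T$. For $M=\mathcal P_N$, the constants depend only on the filter bank, its order and the chosen factorization.*

Estimating each level separately would lose a factor that grows with $J$. Since the filters have negative weights, it is not even clear that the coarse sequences stay bounded. We handle both difficulties by showing that the squared oscillations form a Carleson measure.

We work in normal coordinates at $o$, and represent points and tangent vectors by elements of $T_oM$. One step of the transform reads
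$$S=Lx+g^S(x),\qquad F=Hx+g^F(x). \tag{5}$$
Write $x^\ell$ for $S^{(\ell)}$. For $\ell\ge1$, identify the index $(\ell,k)$ with the dyadic interval $I=2^\ell[k,k+1)\cap\mathbb Z$, so that $|I|=2^\ell$.

Given sequences $y^0,\dots,y^J$, put $y_I=y_k^\ell$. Let $\operatorname{osc}_I(y)$ be the sum of the norms of the consecutive differences of $y^{\ell-1}$ in the window $|t-2k|\le w$. Put
$$\|v\|_\ell^2=2^\ell\sum_k|v_k|^2,\qquad \|v\|=\|v\|_0.$$
Sums run over $\mathbb Z$ for finitely supported sequences and over one period for periodic sequences. The next two propositions assume the hypothesis of Theorem 2.

**Proposition 2.** *Let $y^0,\dots,y^J$ be finitely supported, or periodic with periods $2^{J-\ell}$. Put*
$$\nu^\ell=y^\ell-Ly^{\ell-1},\qquad \mathcal E=\sum_I|I|\big(2|y_I||\nu_I|+|\nu_I|^2\big).$$
*Then*
$$\Big|\,\|y^0\|^2-\|y^J\|_J^2-\sum_{\ell=1}^J\|Hy^{\ell-1}\|_\ell^2\Big|\le\mathcal E, \tag{6}$$
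$$\sum_I|I|\operatorname{osc}_I(y)^2\le C\big(\|y^0\|^2+\mathcal E\big). \tag{7}$$

*Proof.* Orthonormality gives
$$\|y^{\ell-1}\|_{\ell-1}^2=\|y^\ell-\nu^\ell\|_\ell^2+\|Hy^{\ell-1}\|_\ell^2.$$
Summing over $\ell$ yields (6).

Put $\zeta^J=y^J$ and $\zeta^{\ell-1}=VHy^{\ell-1}-U\nu^\ell$. Then $y^\ell=\sum_{i\ge\ell}U^{i-\ell}\zeta^i$. By Proposition A.1(c),
$$\|\Delta y^\ell\|_\ell\le C\sum_{i\ge\ell}2^{-\beta(i-\ell)}\|\zeta^i\|_i.$$
Young's convolution inequality bounds the left side of (7) by $C\sum_i\|\zeta^i\|_i^2$. Finally,
$$\|\zeta^{\ell-1}\|_{\ell-1}^2=\|Hy^{\ell-1}\|_\ell^2+\|\nu^\ell\|_\ell^2,$$
so (7) follows from (6). ∎

**Proposition 3.** *There are $K,C,r_1>0$ with the following property. If $x$ is any sequence with $\|x\|_\infty\le r\le r_1$, then $\|x^\ell\|_\infty\le Kr$ for all $\ell$, and every integer interval $\Omega$ satisfies*
$$\sum_{I\subset\Omega}|I|\operatorname{osc}_I(x)^2\le Cr^2|\Omega|. \tag{8}$$

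*Proof.* We induct on the number $J$ of levels, treating all sequences bounded by $r$ at once. Constants in this proof do not depend on $K$, provided that $Kr$ is small.

Assume that $\|x^\ell\|_\infty\le Kr$ for $\ell<J$. One more step gives $\|x^J\|_\infty\le CKr$. By Proposition A.2(b), the defects $\nu^\ell=g^S(x^{\ell-1})$ satisfy
$$|\nu_I|\le CKr\operatorname{osc}_I(x)^2\qquad(|I|\le2^J).$$

If $x$ is finitely supported, so is every $x^\ell$, and
$$\mathcal E\le CK^2r^2\sum_{|I|\le2^J}|I|\operatorname{osc}_I(x)^2.$$
For small $Kr$, this term can be absorbed in (7), which gives
$$\sum_{|I|\le2^J}|I|\operatorname{osc}_I(x)^2\le C\|x\|^2.$$
For general $x$, the terms with $I\subset\Omega$ depend only on entries within distance $w|\Omega|$ of $\Omega$. Setting the other entries to zero proves (8) for the levels up to $J$.

Now write $x^J=L^Jx+\sum_{\ell=1}^JL^{J-\ell}\nu^\ell$. By Proposition A.1(a), for each $k$ there is an interval $\Omega$ of length at most $C2^J$ such that
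$$|x_k^J|\le C_0r+C2^{-J}\sum_{I\subset\Omega,\ |I|\le2^J}|I||\nu_I|\le C_0r+CKr^3.$$
Here $C_0\ge1$ bounds every $L^\ell$ on $\ell^\infty$. Taking $K=2C_0$ and $r_1$ small closes the induction. ∎

*Proof of Theorem 2.* Put $y^\ell=x^\ell-x'^\ell$ and $\delta_I=\operatorname{osc}_I(x)+\operatorname{osc}_I(x')$. Let $Y_I$ be the maximum of $|y^{\ell-1}|$ on the window of $I$. Proposition 3 gives $\delta_I\le Cr$ and, since one step is Lipschitz on a small ball, $|y_I|\le CY_I$.

Set
$$\nu^\ell=y^\ell-Ly^{\ell-1},\qquad e^\ell=F^{(\ell)}-F'^{(\ell)}-Hy^{\ell-1}.$$
Proposition A.2(b) gives
$$|\nu_I|+|e_I|\le Cr\,\delta_I\operatorname{osc}_I(y)+C\delta_I^2Y_I. \tag{9}$$
Define
$$A^2=\sum_I|I|\operatorname{osc}_I(y)^2,\qquad B^2=\sum_I|I|\,\delta_I^2Y_I^2.$$
By (9) and the Cauchy–Schwarz inequality,
$$\sum_I|I|\big(|\nu_I|^2+|e_I|^2\big)\le C(r^4A^2+r^2B^2),\qquad \mathcal E\le C(rAB+B^2+r^4A^2). \tag{10}$$

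We next bound $B$. If $0\le c_I\le G(t)$ for all $t\in I$, then
$$\sum_I|I|\,\delta_I^2c_I^2\le Cr^2\|G\|^2. \tag{11}$$
This is Carleson's lemma. To prove it, apply (8) to the maximal dyadic intervals with $c_I>\lambda$, and integrate against $2\lambda\,d\lambda$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on periodic $\ell^2$ uniformly in the period. Put
$$Z(t)=|y_t^0|+\sum_{I\ni t}|\nu_I|.$$
The identity $y^\ell=L^\ell y^0+\sum_{i=1}^\ell L^{\ell-i}\nu^i$ and Proposition A.1(a) show that $Y_I\le C\mathcal MZ(t)$ for $t\in I$. By (11), $B\le Cr\|Z\|$.

We estimate $Z$ by duality. Let $v\ge0$ with $\|v\|=1$, and let $\bar v_I$ be its mean on $I$. By (9), and by (11) with $G=\mathcal Mv$,
$$\sum_I|I||\nu_I|\,\bar v_I\le C(rA+B)\Big(\sum_I|I|\,\delta_I^2\bar v_I^2\Big)^{1/2}\le Cr(rA+B).$$
Thus $\|Z\|\le\|y^0\|+Cr(rA+B)$. For small $r$, it follows that
$$B\le Cr\|y^0\|+Cr^3A.$$
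Substituting this into (10) and (7), and absorbing the terms in $A^2$, we obtain
$$A\le C\|y^0\|,\qquad B\le Cr\|y^0\|.$$
Hence $\mathcal E\le Cr^2\|y^0\|^2$ and $\sum_I|I||e_I|^2\le Cr^4\|y^0\|^2$. Together with (6), this proves the coordinate form of the theorem:
$$T|y^J|^2+\sum_I|I||F_I-F_I'|^2=(1+O(r^2))\,\|y^0\|^2. \tag{12}$$

It remains to pass to intrinsic quantities. By Proposition A.2(c), coordinate and Riemannian norms and distances agree up to factors $1+O(r^2)$. Since $|F_I'|\le C\delta_I$, the same proposition gives
$$|\Pi F_I'-F_I'|\le Cr|y_I||F_I'|\le Cr\,\delta_IY_I.$$
The weighted $\ell^2$ norm of this error is at most $CrB\le Cr^2\|y^0\|$.

All constants come from Propositions A.1 and A.2 and from scalar inequalities. On $\mathcal P_N$, they are therefore independent of $N$ and $o$. ∎

### 6.3 Compact representations

Store each detail through its normal coordinates at $o$, that is, as $d(\operatorname{Log}_o)_{S_I}F_I\in T_oM$. Keep $S^{(J)}$ and the $n$ stored details with the largest values of $|I|^{1/2}|F_I|$. Set the others to zero, and call the reconstructed sequence $x^{[n]}$.

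**Theorem 3.** *Under the hypotheses of Theorem 2, after decreasing $r_0$, every $x\in B(o,r)^T$ satisfies*
$$\operatorname{dist}(x,x^{[n]})\le(1+Cr^2)\operatorname{dist}(x,x')$$
*for every $x'\in B(o,r)^T$ with at most $n$ nonzero details. The constants are independent of $n$ and $T$, and on $\mathcal P_N$ also of $N$ and $o$.*

*Proof.* It suffices to show that $x^{[n]}\in B(o,Cr)^T$. Indeed, let $\Sigma$ be the sum of $|I||F_I|^2$ over the discarded details. Then (12) gives
$$\operatorname{dist}(x,x^{[n]})^2\le(1+Cr^2)\Sigma,$$
$$\Sigma\le\sum_{I:\,F_I'=0}|I||F_I|^2\le(1+Cr^2)\operatorname{dist}(x,x')^2.$$

Let $\tilde x^\ell$ be the reconstructed coarse sequences. We prove $\|\tilde x^\ell\|_\infty\le K'r$ by downward induction, for a large constant $K'\ge K$. Under the inductive hypothesis, the nonlinear part $\tilde g$ of the inverse step has Lipschitz constant $\kappa=C(K'r)^2$, by Proposition A.2(b). The constants below do not depend on $K'$ once $\kappa$ is small.

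Let $j+1$ be the finest level with a retained detail, and put $j=J$ if $n=0$. All details are $O(r)$. By the selection rule, a discarded detail at level $i>j$ has norm at most $Cr2^{(j-i)/2}$. The powers of $U$ are uniformly bounded on $\ell^\infty$, so $\varepsilon_\ell=\|\tilde x^\ell-x^\ell\|_\infty$ satisfies
$$\varepsilon_\ell\le C\sum_{i>\ell}\big(r2^{(j-i)/2}+\kappa\varepsilon_i\big)\qquad(\ell\ge j).$$
For small $\kappa$, this gives $\varepsilon_\ell\le Cr2^{(j-\ell)/2}$. Hence $\|\tilde x^\ell\|_\infty\le Cr$ for $\ell\ge j$.

At the remaining levels, all details vanish. For RMRA, reconstruction then only repeats entries. For a $\rho$-regular filter bank, put $\omega_i=\|\Delta\tilde x^i\|_\infty$ and $\beta=\min(\rho,1)$. We have $\|\tilde g(\tilde x^i,0)\|_\infty\le C\kappa\omega_i$, so Proposition A.1(b) gives
$$\omega_\ell\le Cr2^{-\beta(j-\ell)}+C\kappa\sum_{\ell<i\le j}2^{-\beta(i-\ell)}\omega_i.$$
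Summing over levels and absorbing yields $\sum_{\ell\le i\le j}\omega_i\le Cr$. Therefore
$$\|\tilde x^\ell\|_\infty\le Cr+C\kappa\sum_{\ell<i\le j}\omega_i\le Cr.$$
Choose $K'$ larger than these constants, and then choose $r_0$ small. ∎

### 6.4 Characterization of regularity

The last theorem places no restriction on the size of the curve.

**Theorem 4.** *Let the filter bank be $\rho$-regular of order $m$, and let $f:\mathbb R/\mathbb Z\to M$ be continuous. For each $J$, apply Algorithm 1 to $x_t=f(t/2^J)$, and put $h_\ell=2^{\ell-J}$. For non-integer $0<\alpha<\min(m,\rho)$, the following are equivalent:*

1. *$f\in C^\alpha$.*
2. *There is a constant $C_f$ such that $|F_k^{(\ell)}|\le C_fh_\ell^\alpha$ for all $J$, $\ell$ and $k$.*

*The implication from 1 to 2 holds for every $0<\alpha\le m$.*

*Proof.* We use one global normal chart. On bounded sets, its norms are equivalent to the Riemannian ones. Constants may depend on $f$ but not on $J$.

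*Regularity implies decay.* Define $f_0=f$ and
$$f_\ell(t)=S_0\big((f_{\ell-1}(t+nh_{\ell-1}))_n\big),$$
so that $x_k^\ell=f_\ell(kh_\ell)$. By (5),
$$f_\ell=\sum_na_nf_{\ell-1}(\cdot+nh_{\ell-1})+N_\ell,$$
where $N_\ell$ comes from $g^S$. A product of consecutive linear parts is a combination of translations whose coefficients form a row of a power of $L$. By Proposition A.1(a), its norm on $C^\alpha$ is at most a constant $C_0$.

Suppose that $\|f_{\ell-1}\|_{C^\alpha}\le C_0\|f\|_{C^\alpha}+1$. By Proposition A.2(a), $N_\ell=\mathcal Q[\xi,\xi]$, where $\xi$ consists of differences of translates of $f_{\ell-1}$. Both $\mathcal Q$ and $\xi$ are bounded in $C^\alpha$ as functions of $t$, and $\|\xi\|_\infty\le Ch_\ell^{\min(\alpha,1)}$. The product inequality
$$\|uv\|_{C^\alpha}\le C\big(\|u\|_\infty\|v\|_{C^\alpha}+\|u\|_{C^\alpha}\|v\|_\infty\big)$$
gives $\|N_\ell\|_{C^\alpha}\le Ch_\ell^{\min(\alpha,1)}$.

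These bounds form a geometric series. By induction, $\|f_\ell\|_{C^\alpha}\le C_0\|f\|_{C^\alpha}+1$ whenever $h_\ell\le h_*$, for some $h_*>0$ independent of $J$. At these levels,
$$\|\Delta^mx^\ell\|_\infty+\|\Delta x^\ell\|_\infty^m\le Ch_\ell^\alpha.$$
The vanishing moments give $\|Hx\|_\infty\le C\|\Delta^mx\|_\infty$. After decreasing $h_*$, Proposition A.3 then gives the required bound on the details. The number of remaining levels is bounded, and their details are bounded by continuity.

*Decay implies regularity.* The point $x_k^\ell$ depends only on values of $f$ within $wh_\ell$ of $kh_\ell$. Replace all other samples by $f(kh_\ell)$, and apply Proposition 3 centered at that point. Its constants are uniform for centers in the compact range of $f$. Thus $d(x_k^\ell,f(kh_\ell))\to0$ as $h_\ell\to0$, uniformly in $J$ and $k$.

Consequently, for every $\delta>0$ there is a dyadic $h_*$ such that, whenever $h_\ell\le h_*$, the sequence $x^\ell$ lies in a fixed bounded set and $\|\Delta x^\ell\|_\infty\le\delta$.

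Linear reconstruction applied to (5) gives
$$x^i=Ux^{i+1}-Ug^S(x^i)+V\big(F^{(i+1)}-g^F(x^i)\big).$$
Let $q\in\{1,m\}$ and $\mu=\min(\rho,q)$. Iterating from the level of spacing $h_*$ and using Proposition A.1(b), we obtain
$$\|\Delta^qx^\ell\|_\infty\le C\Big(\frac{h_\ell}{h_*}\Big)^\mu+C\sum_{\substack{i\ge\ell\\ h_i<h_*}}2^{-\mu(i-\ell)}\Big(h_i^\alpha+\|\Delta^qg^S(x^i)\|_\infty+\|g^F(x^i)\|_\infty\Big). \tag{13}$$

First take $q=1$. By Proposition A.2(a), the last two terms are at most $C\delta\|\Delta x^i\|_\infty$. Since $\alpha/m<\min(\rho,1)$, the finite quantity
$$X_1=\max_{h_\ell\le h_*}h_\ell^{-\alpha/m}\|\Delta x^\ell\|_\infty$$
satisfies $X_1\le C(h_*)+C\delta X_1$. For small $\delta$, we conclude that $\|\Delta x^\ell\|_\infty^m\le Ch_\ell^\alpha$.

Next take $q=m$. Since $\alpha<\min(\rho,m)$, Proposition A.3 shows that
$$X_m=\max_{h_\ell\le h_*}h_\ell^{-\alpha}\|\Delta^mx^\ell\|_\infty$$
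satisfies $X_m\le C(\varepsilon,h_*)+C\varepsilon X_m$. We choose $\varepsilon$ first, then $\delta$, and then $h_*$. This bounds $X_m$ independently of $J$. Taking $\ell=0$ shows that the $m$th differences of $f$ on every dyadic grid $h\mathbb Z$ are $O(h^\alpha)$.

It follows that, on any bounded number of consecutive grid points, $f$ is within $Ch^\alpha$ of a polynomial of degree less than $m$. Let $p_{h,t}$ interpolate $f$ at $m$ consecutive grid points, starting at one nearest to $t$. On an $O(h)$-neighborhood of $t$, this polynomial differs by $O(h^\alpha)$ from $p_{h/2,t}$, and from $p_{h,t'}$ when $|t-t'|\le h$.

By continuity, $p_{h,t}(t)\to f(t)$. Telescoping therefore shows that $f$ is within $Ch^\alpha$ of a polynomial of degree less than $m$ on every interval of length $h$. Its $m$th modulus of smoothness is thus $O(h^\alpha)$. For non-integer $\alpha<m$, this implies $f\in C^\alpha$ [19, Chapter 2]. ∎

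**Remark 1.** The radius in Theorems 2 and 3 is measured in the Riemannian distance. For kernel matrices with very small eigenvalues, this hypothesis can be restrictive. Section 5.2 shows that some restriction is necessary already for RMRA. None of the results covers the fixed-rank semi-definite variant used in [1].

## 7 Conclusions

Geodesic composition of two frames and delays generate intrinsic versions of all finite two-channel wavelet filter banks on Hadamard manifolds. With a curvature correction, these transforms retain the order of the linear filters and remain exactly invertible. This extends the operators $S$ and $F$ of [1], together with their eigenvalue formulas, to filters of any finite length.

For regular orthonormal filters, the details characterize Hölder regularity in the range of Theorem 4. On small balls, the transform is nearly isometric and gives nearly optimal sparse approximation, uniformly in the depth and the matrix size.

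We have not determined the largest radius of uniform stability for a given filter bank, or which factorization gives the best constants. The numerical performance on diffusion operators also remains to be studied.

## Appendix A. Additional Statements

The first proposition collects standard linear estimates.

**Proposition A.1.** *For a $\rho$-regular filter bank, the following hold with constants independent of $\ell$.*

*(a) The entries of $L^\ell$ are $O(2^{-\ell})$, and its $k$th row is supported in $|t-2^\ell k|\le C2^\ell$. In particular, $L^\ell$ and $U^\ell$ are uniformly bounded on $\ell^\infty$.*

*(b) For $1\le q\le m$, we have $\|\Delta^qU^\ell v\|_\infty\le C2^{-\ell\min(\rho,q)}\|\Delta^qv\|_\infty$.*

*(c) For some $\beta>0$, we have $\|\Delta U^\ell v\|_0\le C2^{-\beta\ell}\|v\|_\ell$.*

*Parts (a) and (c) also hold for the Haar filters.*

*Proof.* Put $u=\sum_kv_k\phi(\cdot-k)$. The refinement equation and orthonormality give
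$$(U^\ell v)_n=\int u\big(2^{-\ell}(t+n)\big)\,\phi(t)\,dt.$$
Since $\phi$ is bounded with compact support and $U^\ell=2^\ell(L^\ell)^*$, part (a) follows.

The same formula gives
$$|(\Delta^qU^\ell v)_n|\le C2^{-\ell\min(\rho,q)}\max_{|k-2^{-\ell}n|\le C}|v_k|.$$
Squaring and summing with $q=1$ proves (c). For the Haar filters, (c) holds directly with $\beta=1/2$.

On polynomials of degree less than $q\le m$, the map $L$ is bijective and $H$ vanishes. Hence $U$ preserves these polynomials, and we may subtract one from $v$ in the last estimate. On a window of bounded length, $v$ is within $C\|\Delta^qv\|_\infty$ of such a polynomial. This proves (b). ∎

For the next proposition, write $g=(g^S,g^F)$ as in (5), and write the inverse step as $x=US+VF+\tilde g(S,F)$. Let $\xi$ list the consecutive differences of $x$ in the window $|t-2k|\le w$, and let $\operatorname{osc}(x)$ be the sum of their norms.

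**Proposition A.2.** *In normal coordinates at $o$, there are $R_0,C>0$ such that the following hold.*

*(a) For all $x$, we have $g(x)_k=\mathcal Q(x_{2k},\xi)[\xi,\xi]$, where $\mathcal Q$ is a smooth family of bilinear maps with $\mathcal Q(0,0)=0$.*

*(b) Suppose that $x,x'$ are bounded by $R\le R_0$. Put $y=x-x'$ and $\delta=\operatorname{osc}(x)+\operatorname{osc}(x')$. Then*
$$|g(x)_k|\le CR\operatorname{osc}(x)^2,\qquad |g(x)_k-g(x')_k|\le CR\,\delta\operatorname{osc}(y)+C\delta^2|y_{2k}|.$$
*The map $\tilde g$ vanishes when $S$ is constant and $F=0$. On arguments bounded by $R$, it is $CR^2$-Lipschitz in the supremum norm.*

*(c) On $B(o,R)$ with $R\le R_0$, Riemannian norms and distances equal their coordinate counterparts up to factors $1+O(R^2)$. Parallel transport between $x$ and $x'$ satisfies $|\Pi v-v|\le CR|x-x'||v|$.*

*The constants are locally uniform in $o$. On $\mathcal P_N$, they are independent of $N$ and $o$.*

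*Proof.* In any chart,
$$\operatorname{Exp}_xv=x+v+O(|v|^2),\qquad \operatorname{Log}_xy=y-x+O(|y-x|^2).$$
In normal coordinates, the Christoffel symbols vanish at the origin, so both remainders are of third order there. With the remainders omitted, the transform and its inverse are the linear ones, by Theorem 1.

The chain rule now shows that $g$ and $dg$ vanish on constant windows, and that $d^2g(0)=0$. It also shows that $\tilde g$ and its first two derivatives vanish at the origin. Constant sequences have zero details, so $\tilde g$ vanishes when $S$ is constant and $F=0$.

Taylor's formula in $\xi$ gives (a), with
$$\mathcal Q(c,\xi)=\int_0^1(1-\tau)\,\partial_\xi^2g(c,\tau\xi)\,d\tau.$$
Bounds on third derivatives show that $\mathcal Q$ is Lipschitz and $O(R)$, and that $d\tilde g=O(R^2)$. This proves (b).

For (c), the ball is convex in both geometries. On it, the metric tensor is the identity plus $O(R^2)$, and the Christoffel symbols are $O(R)$. The claims follow by integration along segments and geodesics.

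These constants depend only on derivatives of order at most three of $\operatorname{Exp}$, $\operatorname{Log}$ and the metric near the origin. They are therefore locally uniform in $o$.

On $\mathcal P_N$, a congruence moves $o$ to the identity, and the coordinate is then $\log W$ with the Frobenius norm. The coordinate expressions of $\operatorname{Exp}$ and $\operatorname{Log}$ are finite compositions of matrix products, $\exp$, $\log$ and their differentials. So is the map $v\mapsto e^{-x/2}\,d\exp_x(v)\,e^{-x/2}$ that defines the metric. All are noncommutative power series without constant term, whose coefficients and scalar majorants do not depend on $N$. The Frobenius norm is submultiplicative, so their derivatives obey bounds independent of $N$ on a ball of fixed radius. ∎

**Proposition A.3.** *Fix a bounded subset of the chart and $\varepsilon>0$. There are $\delta,C_\varepsilon>0$ such that every sequence $x$ in this set with $\|\Delta x\|_\infty\le\delta$ satisfies*
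$$\|\Delta^mg^S(x)\|_\infty+\|g^F(x)\|_\infty\le\varepsilon\|\Delta^mx\|_\infty+C_\varepsilon\|\Delta x\|_\infty^m.$$

*Proof.* For $m=1$, this follows from Proposition A.2(a). Let $m\ge2$, and let $G(x)$ be either $(\Delta^mg^S(x))_0$ or $g^F(x)_0$. This is a smooth function of a finite window, and $G$ and $dG$ vanish on constant windows.

Suppose first that $x_n=\gamma(nh)$, where $\gamma$ ranges over a bounded set of polynomials of degree less than $m$. Then $G(x)=O(h^m)$. For $g^F$, this is part 3 of Theorem 1, because $Hx=0$. For $g^S$, note that $g^S(x)_k=\Gamma_h(2kh)$, where
$$\Gamma_h(t)=g^S\big((\gamma(t+nh))_n\big)_0$$
is bounded in $C^m$ near $0$, uniformly in $h$.

For general $x$, let $p(n)=\sum_{q<m}\binom nq(\Delta^qx)_0$. On the window, $|x-p|\le C\|\Delta^mx\|_\infty$. On the segment between $x$ and $p$, we have $|dG|\le C\delta$.

Put $h=\max_{1\le q<m}\|\Delta^qx\|_\infty^{1/q}$, which is small when $\delta$ is small. If $h=0$, then $x$ is constant and $G(x)=0$. Otherwise the coefficient of $n^q$ in $p$ is $O(h^q)$, so $p(n)=\gamma(nh)$ with $\gamma$ in a bounded set. Hence
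$$|G(x)|\le C\delta\|\Delta^mx\|_\infty+Ch^m.$$

For every bounded sequence $v$ and integer $n\ge1$, expanding $v_{k+n}-v_k$ gives
$$\|\Delta v\|_\infty\le\frac2n\|v\|_\infty+\frac{n-1}2\|\Delta^2v\|_\infty.$$
Optimizing in $n$ gives $\|\Delta v\|_\infty^2\le C\|v\|_\infty\|\Delta^2v\|_\infty$. Iteration yields the discrete Landau–Kolmogorov inequality, which we write as
$$\|\Delta^qx\|_\infty^{m/q}\le C\big(\|\Delta x\|_\infty^m\big)^{1-\vartheta}\,\|\Delta^mx\|_\infty^{\vartheta},\qquad \vartheta=\frac{m(q-1)}{q(m-1)}<1.$$
By Young's inequality, $h^m\le\varepsilon'\|\Delta^mx\|_\infty+C_{\varepsilon'}\|\Delta x\|_\infty^m$ for every $\varepsilon'>0$. Taking $\varepsilon'$ and $\delta$ small proves the bound at index $0$, and shifting proves it at every index. ∎
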